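\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}

\title{Heavy-Traffic Limits of Agnostic Processor Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Redundancy systems send copies of each job to several compatible servers and keep the first copy to finish. Under first-come-first-served (FCFS) service their behavior near capacity is well understood: on every compatibility graph, queues grow at most like $1/(1-\rho)$ as the load $\rho$ tends to one. That theory rests on a product-form stationary law, which is unavailable under \emph{processor sharing (PS)}, and the corresponding question for PS has remained open. In this work, we settle it for Poisson arrivals and independent exponential copies, on every graph and without any resource pooling assumption. Reading PS as agnostic averaging over a random subset of jobs, we identify the convex programs that its dynamics solve, and prove that the rescaled stationary queue lengths converge jointly, with all moments. Each queue grows like $(1-\rho)^{-h}$, where $h$ is an explicit combinatorial height that can be as large as the number of servers. At height one the limiting density is proportional to $x^b e^{-x-\kappa x^2/2}$, and at greater heights the limit is deterministic.
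\end{abstract}

\section{Introduction}

Redundancy is a common way of reducing latency in parallel computing. A job is copied to several servers, and all copies are withdrawn once one of them finishes~\cite{dean,gardner}. Data locality and hardware restrict which servers can take which jobs, so a system is described by a bipartite compatibility graph. A basic performance question is how its backlog grows in \emph{heavy traffic}, that is, as the load $\rho$ approaches one.

For FCFS servers the answer is known. With Poisson arrivals and independent exponential copies, the stationary law has a product form~\cite{gardner,bonald}. Cardinaels, Borst and van Leeuwaarden~\cite{cbl1} used it to prove a universality theorem: under complete resource pooling, the queue-length vector multiplied by $1-\rho$ converges to a unit exponential variable times the vector of arrival fractions. They later obtained the limit for arbitrary graphs without pooling~\cite{cbl2}; see also~\cite{hillas}. The scale is $1/(1-\rho)$ in all of these results.

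Computers, however, commonly share their time. A PS server is \emph{agnostic}: it divides its capacity equally among the copies it holds, and ignores their ages, their types and the other servers. No product form is available for such a system. We therefore ask:

\begin{quote}
\centering
\emph{\textbf{How fast do queues grow under processor sharing on an arbitrary compatibility graph?\\ Once rescaled, what do they converge to?}}
\end{quote}

To make this precise, let $\cC$ be a finite set of job types and $\mathcal S$ a finite set of servers. Server $s$ has speed $\mu_s>0$ and a nonempty set $\cA_s\subseteq\cC$ of compatible types. Type-$c$ jobs arrive in independent Poisson streams of rate $\lambda_c$, and are copied to all compatible servers. Copy sizes are independent unit exponentials. By memorylessness, the system evolves as in Algorithm~\ref{alg}. The same chain describes a matching queue in which arriving resources are allocated by lottery (see~\cite{akrw} for the FCFS analogue).

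\begin{algorithm}[t]
\caption{Agnostic Processor Sharing}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} independent Poisson clocks with rates $\lambda_c$, $c\in\cC$, and $\mu_s$, $s\in\mathcal S$.
\For{each ring of a clock}
\If{the clock belongs to type $c$} \Comment{\textbf{\textit{Arrival}}}
\State Add a job of type $c$.
\Else \Comment{\textbf{\textit{Completion at server $s$}}}
\State Call a job \textbf{available} if its type lies in $\cA_s$.
\State Remove a \textbf{uniformly chosen} available job, if there is one.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Earlier work on this chain has concentrated on stability, which Anton, Ayesta, Jonckheere and Verloop established for the symmetric redundancy-$d$ topology~\cite{anton} and conjectured in general~\cite{survey}. Gast and Van Houdt~\cite{gast} point out that queue-length results were available only under FCFS, and develop approximations for PS. We know of no heavy-traffic limit theorem for PS on general graphs, even under complete resource pooling.

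Our starting point comes from federated learning. Rahimi and Kalogerias~\cite{rk} study a server that averages uniformly over a random subset of clients with an unknown law $q$. They observe that this rule induces the weights $p_i=\sum_{\cA}q(\cA)\mathbb I[i\in\cA]/|\cA|$, and they let these weights, rather than the designer, determine the objective. Their \emph{sample-to-model inequality} then follows by applying Jensen's inequality inside the subset and exchanging the order of summation. Line 7 of Algorithm~\ref{alg} is the same two-stage experiment, except that $q$ now depends on the state.

\textbf{\textit{This viewpoint yields the full heavy-traffic limit.}} We determine the queue profile that uniform selection induces, and compare the random state with that profile through Jensen's inequality. The inequality bounds the moments, its defect forces state space collapse, and an equality case shows that the largest queues are asymptotically deterministic. Our contributions are the following:
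\begin{itemize}
\item We show that the queue of type $c$ is of exact order $(1-\rho)^{-h(c)}$, for a height $h(c)$ read off the bottleneck structure.
\item We identify the joint limit law and all its constants, for every graph (Theorem~\ref{thm}).
\item We characterize when PS retains the FCFS scale, and show that added flexibility can raise the backlog of $m$ servers from order $(1-\rho)^{-1}$ to order $(1-\rho)^{-m}$.
\end{itemize}

Several tools are borrowed. The block decomposition is that of Dulmage and Mendelsohn~\cite{dm}, used for FCFS in~\cite{afeche,cbl2,hillas}. Lemma~\ref{lem:v} is classical matrix scaling~\cite{scaling}. The collapse argument follows the drift method of~\cite{drift}, and Jensen-type bounds for proportional service rates appear in~\cite{shneer}. Scale-by-scale use of the stationary equations appears in~\cite{dai}, where the different scales are imposed through the loads. Here the service discipline creates them. We also include a short proof of positive recurrence, only to keep the paper self-contained.

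\section{Discovering the Limit Problem}\label{sec:setup}

Write $x(U)=\sum_{c\in U}x_c$, and similarly $\mu(\cdot)$ for sets of servers. Let $S(U)=\{s:\cA_s\cap U\ne\emptyset\}$, and adopt the convention $0/0=0$. When $x_c$ jobs of each type $c$ are present, summing the marginal weights of~\cite{rk} over the type-$c$ jobs and multiplying by the total speed gives the departure rate
\begin{equation}\label{eq:p}
\boxed{\;p_c(x)=\sum_{s\in\mathcal S}\mu_s\frac{x_c}{x(\cA_s)}\,\mathbb I[c\in\cA_s],\qquad x\in\mathbb R_+^{\cC}.\;}
\end{equation}
The queue-length chain is irreducible, has bounded jump rates, and has generator
\[
\cL f(n)=\sum_{c}\lambda_c\,[f(n+e_c)-f(n)]+\sum_c p_c(n)\,[f(n-e_c)-f(n)].
\]
The load is $\rho=\max_{U\neq\emptyset}\lambda(U)/\mu(S(U))$. We raise it while keeping the traffic mix fixed.

\begin{assumption}[\textbf{Heavy Traffic}]\label{as}
We have $\lambda=(1-\delta)\alpha$ with $\delta\in(0,1)$. The fixed vector $\alpha>0$ satisfies $\alpha(U)\le\mu(S(U))$ for all $U\subseteq\cC$, with equality for some $U\ne\emptyset$. Thus $\delta=1-\rho$.
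\end{assumption}

Put $\sigma(U)=\mu(S(U))-\alpha(U)\ge0$, and call $U$ \emph{tight} if $\sigma(U)=0$. The identity
\[
\sigma(U)+\sigma(U')=\sigma(U\cup U')+\sigma(U\cap U')+\mu\big((S(U)\cap S(U'))\setminus S(U\cap U')\big)
\]
shows that unions and intersections of tight sets are tight, and that
\begin{equation}\label{eq:cap}
S(U)\cap S(U')=S(U\cap U')\qquad\text{for tight }U,U'.
\end{equation}
Let $K_0$ be the set of \emph{slack} types, those in no tight set, and let $S_0=\{s:\cA_s\subseteq K_0\}$. Every other type $c$ lies in a smallest tight set $T_c$. A \emph{block} $K$ is a class of types with the same set $T_c=:T_K$; the set $K_0$ is not a block. Put
\[
S_K=S(T_K)\setminus S(T_K\setminus K),\qquad \alpha_K=\alpha(K).
\]
For distinct blocks, write $K\to J$ if some server of $S_K$ is compatible with a type of $J$.

\begin{lemma}[\textbf{Block Structure}]\label{lem:blocks}
The arrows form an acyclic graph, and the sets $S_K$ together with $S_0$ partition $\mathcal S$. Moreover, $\mu(S_K)=\alpha_K$, and
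\begin{equation}\label{eq:hall}
\alpha(U)<\mu(S(U)\cap S_K)\ \text{ if }\emptyset\ne U\subsetneq K,\qquad
\alpha(U)<\mu(S(U)\cap S_0)\ \text{ if }\emptyset\ne U\subseteq K_0 .
\end{equation}
\end{lemma}
\begin{proof}
If $s\in S_K$ is compatible with $J\ne K$, then $s\in S(T_K\cap T_J)$ by \eqref{eq:cap}. As $s\notin S(T_K\setminus K)$, the set $T_J$ meets $K$, and so $T_K\subsetneq T_J$. This proves acyclicity. It also proves disjointness, since each server of $S_K$ is compatible with $K$. A server outside $S_0$ lies in $S_K$ for a compatible block $K$ with $T_K$ minimal.

If $c\in T_K\setminus K$, then $T_c\subseteq T_K\setminus K$. Hence $T_K\setminus K$ is a union of tight sets and is tight, which gives $\mu(S_K)=\alpha_K$. The inequalities \eqref{eq:hall} express that $U\cup(T_K\setminus K)$, respectively $U\cup(\cC\setminus K_0)$, is not tight.
\end{proof}

The \emph{height} $h(K)$ is the number of blocks on a longest directed path starting at $K$. Set $h(c)=h(K)$ for $c\in K$, and $h(c)=0$ on $K_0$. Note that if $s\in S_K$, all types in $\cA_s\setminus K$ have height less than $h(K)$.

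Let $p^K$ denote the rates \eqref{eq:p} of the isolated system with types $K$, servers $S_K$ and sets $\cA_s\cap K$. Define $p^0$ in the same way from $K_0$ and $S_0$. Our first induced problem fixes the proportions inside a block:
\begin{equation}\label{eq:inner}
\boxed{\;\min_{v>0,\ v(K)=1}\ \sum_{s\in S_K}\mu_s\log v(\cA_s\cap K)-\sum_{c\in K}\alpha_c\log v_c .\;}
\end{equation}

\begin{lemma}[\textbf{Induced Weights}]\label{lem:v}
The sets $\cA_s\cap K$, $s\in S_K$, form a connected hypergraph on $K$. Problem \eqref{eq:inner} has a unique solution, and it satisfies $p^K_c(v)=\alpha_c$ on $K$. There is also a positive vector $v$ on $K_0$ with $p^0_c(v)>\alpha_c$ on $K_0$.
\end{lemma}
\begin{proof}
If $K$ split into two parts sharing no server of $S_K$, adding their inequalities \eqref{eq:hall} would contradict $\mu(S_K)=\alpha_K$. In the variables $\theta=\log v$, the objective is convex and invariant under adding constants. Its Hessian is a sum of variances over the hyperedges, so by connectedness it is strictly convex modulo constants. With $U_t=\{c\in K:\theta_c>t\}$, the objective is at least
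\[
\sum_{s\in S_K}\mu_s\max_{\cA_s\cap K}\theta-\sum_{c\in K}\alpha_c\theta_c=\int_{\min\theta}^{\max\theta}\big[\mu(S(U_t)\cap S_K)-\alpha(U_t)\big]\,dt .
\]
By \eqref{eq:hall}, this is at least a positive multiple of $\max\theta-\min\theta$. So a minimizer exists, and its first-order condition is $p^K(v)=\alpha$.

If $K_0\ne\emptyset$, add a dummy type of rate $\mu(S_0)-\alpha(K_0)>0$, compatible with all of $S_0$. The same argument applies to the enlarged set. Deleting the dummy coordinate then strictly increases every other rate.
\end{proof}

We collect these weights in one vector $v\in(0,\infty)^{\cC}$. Let $Z$ be the stationary queue-length vector of the slack system, which has arrival rates $\alpha_c$, $c\in K_0$, and departure rates $p^0$. It exists by Lemma~\ref{lem:mom} below. Define
\[
\beta_{KJ}=\mathbb I[h(K)=h(J)+1]\sum_{s\in S_K}\mu_s\frac{v(\cA_s\cap J)}{v(\cA_s\cap K)} .
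\]
Every block $K$ of height at least two has $\beta_{KJ}>0$ for some $J$. For $h(J)=1$ and a positive vector $y=(y_K)_{h(K)\ge2}$, put
\[
b_J=\frac1{\alpha_J}\sum_{s\in S_J}\mu_s\frac{\E Z(\cA_s\cap K_0)}{v(\cA_s\cap J)},\qquad
\kappa_J(y)=\frac1{\alpha_J}\sum_{h(K)=2}\frac{\beta_{KJ}}{y_K}.
\]
For $b,\kappa\ge0$, let $\pi_{b,\kappa}$ be the probability density on $(0,\infty)$ proportional to $x^be^{-x-\kappa x^2/2}$, and let $g_J(\kappa)$ be the mean of $\pi_{b_J,\kappa}$. Our second induced problem, which is void if all blocks have height one, fixes the sizes of the higher blocks:
\begin{equation}\label{eq:outer}
\boxed{\;\min_{y>0}\ \sum_{h(K)\ge2}\alpha_K\log y_K+\sum_{h(K)>h(J)\ge2}\beta_{KJ}\frac{y_J}{y_K}+\sum_{h(J)=1}\alpha_J\int_0^{\kappa_J(y)}g_J(t)\,dt .\;}
\end{equation}

\begin{lemma}[\textbf{Balance Equations}]\label{lem:outer}
The function $H_J(\kappa)=\kappa g_J(\kappa)$ is strictly increasing. Suppose that $y>0$, extended to height one by $y_J=g_J(\kappa_J(y))$, satisfies
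\begin{equation}\label{eq:balance}
\alpha_K+\sum_I\beta_{IK}\frac{y_K}{y_I}=\sum_J\beta_{KJ}\frac{y_J}{y_K}\qquad\text{whenever }h(K)\ge2 .
\end{equation}
Then $y$ is the unique solution of \eqref{eq:outer}.
\end{lemma}
\begin{proof}
If $X\sim\pi_{b,\kappa}$ and $\kappa>0$, then $\kappa X$ has density proportional to $x^be^{-(x+x^2/2)/\kappa}$. This family has a strictly increasing likelihood ratio in $\kappa$, which proves the first claim.

Put $\theta=\log y$. Equations \eqref{eq:balance} say that the gradient of the objective in $\theta$ vanishes, so it suffices to prove strict convexity. A nonzero term of the last sum in \eqref{eq:outer} composes the strictly increasing, strictly convex function $r\mapsto\alpha_J\int_0^{e^r}g_J$ with the log-sum-exp function $\log\kappa_J$. It is thus convex. It is affine on a segment only if $\log\kappa_J$ is constant there, which forces every $\theta_K$ with $\beta_{KJ}>0$ to be constant. A nonzero term $\beta_{KJ}e^{\theta_J-\theta_K}$ is convex, and is affine only if $\theta_J-\theta_K$ is constant. By induction on height, the objective is affine on no nontrivial segment.
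\end{proof}

The following picture motivates these definitions, and is not used in the proofs. The servers of $S_K$ have spare capacity $\delta\alpha_K$, but cannot idle while they hold jobs. They pass their surplus to lower blocks $J$, at a rate proportional to the ratio of the backlog of $J$ to that of $K$. This ratio must then be of order $\delta$, so each arrow costs a factor $1/\delta$. Equation \eqref{eq:balance} equates spare capacity plus service received with service given away.

\section{Heavy-Traffic Analysis of Agnostic Processor Sharing}\label{sec:analysis}

Assumption~\ref{as} is in force throughout. The symbols $C$ and $\gamma$ denote positive constants that do not depend on $\delta$ and may change from line to line. We write $\E[\xi;B]$ for $\E[\xi\,\mathbb I[B]]$.

\subsection{Preliminary Lemmata}

We begin with a size-biased form of the inequality of~\cite{rk}. It holds for any system of types and servers, and in particular for $p^K$ and $p^0$.

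\begin{lemma}[\textbf{Size-Biased Sample-to-Model Inequality}]\label{lem:jensen}
Let $w>0$, $x\ge0$ and $u_c=x_c/w_c$. Let $\mathsf E_s$ and $\mathsf V_s$ denote mean and variance under the weights $w_c/w(\cA_s)$ on $\cA_s$. For every integer $k\ge1$,
\[
\sum_cp_c(x)\,u_c^k\ \ge\ \sum_cp_c(w)\,u_c^k .
\]
For $k=1$, the difference equals $\sum_s\mu_s\mathsf V_s(u)/\mathsf E_s(u)$.
\end{lemma}
\begin{proof}
After exchanging the sums, the two sides are $\sum_s\mu_s\mathsf E_s(u^{k+1})/\mathsf E_s(u)$ and $\sum_s\mu_s\mathsf E_s(u^k)$. This gives the identity for $k=1$. Jensen's inequality gives $\mathsf E_s(u^j)\le\mathsf E_s(u^{k+1})^{j/(k+1)}$ for $j=1$ and $j=k$, and we multiply these two bounds.
\end{proof}

Next, we show that the heights bound the growth of all moments.

\begin{lemma}[\textbf{Moment Bounds}]\label{lem:mom}
The chain and the slack system are positive recurrent, with finite stationary moments of all orders. If $N$ is the stationary queue-length vector, then $\sup_\delta\E(\delta^{h(c)}N_c)^k<\infty$ for all $c$ and $k$.
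\end{lemma}
\begin{proof}
Let $w_c=v_c(B/\delta)^{h(c)}$, where $B\ge1$. For $s\in S_K$ we have
\[
w(\cA_s)\le(B/\delta)^{h(K)}\big(v(\cA_s\cap K)+v(\cC)\delta/B\big).
\]
For a large fixed $B$, Lemma~\ref{lem:v} therefore gives $p_c(w)\ge(1-\delta/2)\alpha_c$ on every block. On $K_0$, we have $p_c(w)\ge p_c^0(v)>\alpha_c$. As $1/w_c\le\delta/v_c$ on the blocks, there is $\gamma>0$ such that
\begin{equation}\label{eq:super}
p_c(w)\ge\lambda_c(1+\gamma/w_c)\qquad\text{for all }c\text{ and }\delta .
\end{equation}
For $V(n)=\sum_c\sum_{i=1}^{n_c}(i/w_c)^k$, Lemma~\ref{lem:jensen} yields
\[
\cL V(n)\le\sum_cw_c^{-k}\big[\lambda_c(n_c+1)^k-p_c(w)n_c^k\big].
\]
For fixed $\delta$, this is at most a constant minus a positive multiple of $n(\cC)^k$. The Foster--Lyapunov criterion~\cite{meyn} gives positive recurrence and a finite $k$-th moment. The slack system is treated identically, with $w=v$. Since the rates are bounded, it follows that $\E\cL f(N)=0$ for every $f$ of polynomial growth.

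Now let $m_c=\|N_c\|_k$. H\"older's and Minkowski's inequalities give
\[
\E\big[N_c^{k+1}/N(\cA_s)\big]\ge m_c^{k+1}/\|N(\cA_s)\|_k\ge m_c^{k+1}/m(\cA_s),\qquad c\in\cA_s .
\]
Stationarity for $f(n)=\sum_{i=1}^{n_c}i^k$ then shows that
\[
m_c^k\,p_c(m)\le\E\big[N_c^k\,p_c(N)\big]=\lambda_c\E(N_c+1)^k\le\lambda_c(m_c+1)^k .
\]
Let $c$ attain $t=\max_cm_c/w_c$. For this type, $p_c(m)\ge p_c(w)$, so \eqref{eq:super} gives $1+\gamma/w_c\le(1+1/(tw_c))^k$. If $tw_c\ge1$, this implies $t\le2^k/\gamma$. Otherwise $t\le1/\min v$. In both cases $t$ is bounded uniformly in $\delta$.
\end{proof}

\subsection{Job Availability and Exchange of Service}

For each block, let $Y_K=\delta^{h(K)}N(K)$. Measure the service that it \emph{loses} and \emph{receives}, in units of $\delta$, by
\[
\ell_K=\frac1\delta\sum_{s\in S_K}\mu_s\Big(1-\frac{N(\cA_s\cap K)}{N(\cA_s)}\Big),\qquad
r_K=\frac1\delta\sum_{s\notin S_K}\mu_s\frac{N(\cA_s\cap K)}{N(\cA_s)} .
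\]
The drift of $N(K)$ is $\delta D_K$, where $D_K=\ell_K-r_K-\alpha_K$. We have $\E D_K=0$ and $r_K\le\sum_{I\to K}\ell_I$. Downward induction on height gives
\begin{equation}\label{eq:L1}
\E\ell_K+\E r_K\le C .
\end{equation}
Call a smooth function of $Y=(Y_K)_K$ \emph{admissible} if its derivatives of orders one to three are bounded on the nonnegative orthant. The total jump rate of $N(K)$ is $2\lambda(K)-\delta D_K$. For admissible $f$, Taylor's formula and \eqref{eq:L1} thus turn $\E\cL f=0$ into
\[
\sum_K\Big(\delta^{h(K)+1}\E[D_K\partial_Kf(Y)]+\delta^{2h(K)}\alpha_K\E[\partial_K^2f(Y)]+\mathcal O(\delta^{2h(K)+1})\Big)=0,
\]
where the sum runs over the blocks on which $f$ depends. We will use two consequences:
\begin{align}
\sum_{h(J)=1}\E\big[D_J\partial_Jf(Y)+\alpha_J\partial_J^2f(Y)\big]&=\mathcal O(\delta),\label{eq:bar1}\\
\E\big[D_K\,\phi(Y_K)\big]&=\mathcal O(\delta)\qquad\text{if }h(K)\ge2,\ \phi\in C_c^\infty(\mathbb R).\label{eq:bar2}
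\end{align}

The defect in Lemma~\ref{lem:jensen} pulls each block toward the proportions $v$. To measure this, fix $K$, write $h=h(K)$ and $u_c=n_c/v_c$, and define
\[
\Lambda(n)^2=\sum_{c\in K}v_c\big(u_c-n(K)\big)^2,\qquad W_K=\delta^h\Lambda(N),\qquad Q_K=\delta^{h-1}\sum_{h(c)<h}N_c .
\]
By Lemma~\ref{lem:mom}, $Q_K$ is bounded in $L^2$.

\begin{lemma}[\textbf{Collapse Within Blocks}]\label{lem:ssc}
For each $\eta>0$ and all small $\delta$,
\begin{equation}\label{eq:ssc}
\E\big[W_K/Y_K;\,W_K\ge2\eta\big]\le C_\eta\,\delta\,\E\big[1+r_K+Q_K;\,W_K\ge\eta/2\big].
\end{equation}
In particular, $W_K\to0$ in probability as $\delta\to0$.
\end{lemma}
\begin{proof}
We work at the state $n=N$. For $c\in K$, write $p_c(n)=p_c^K(n)-a_c+a_c'$. Here $a'_c\ge0$ is the service from outside $S_K$, so that $a'(K)=\delta r_K$, and
\[
a_c=\sum_{s\in S_K:\,c\in\cA_s}\mu_s\frac{n_c}{n(\cA_s\cap K)}\cdot\frac{n(\cA_s\setminus K)}{n(\cA_s)}\ \ge0 .
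\]
Since $\alpha_c=p^K_c(v)$, Lemma~\ref{lem:jensen} for the isolated block gives
\[
\sum_{c\in K}\big(\alpha_c-p_c^K(n)\big)u_c=-\sum_{s\in S_K}\mu_s\frac{\mathsf V_s(u)}{\mathsf E_s(u)}\le-\gamma\frac{\Lambda^2}{n(K)} .
\]
The last step uses $\mathsf E_s(u)\le Cn(K)$, and the fact that the quadratic forms $\sum_s\mu_s\mathsf V_s(u)$ and $\Lambda^2$ both vanish exactly on constant vectors $u$, by connectedness. We also have $\sum_{c\in K}p_c^K(n)\le\alpha_K$, $\,a_cu_c\le C\delta^{1-h}Q_K$ and $|u_c-n(K)|\le\Lambda/\sqrt{v_c}$. Combining these bounds,
\begin{equation}\label{eq:perp}
\sum_{c\in K}\big(\lambda_c-p_c(n)\big)\big(u_c-n(K)\big)\le-\gamma\frac{\Lambda^2}{n(K)}+C\delta(1+r_K)\Lambda+C\delta^{1-h}Q_K .
\end{equation}

Take $f(n)=\phi(\delta^h\Lambda(n))$, where $\phi$ is smooth, $0\le\phi'\le1$, $\phi=0$ on $[0,\eta]$ and $\phi'=1$ on $[2\eta,\infty)$. The Euclidean seminorm $\Lambda$ has derivatives $\partial_c\Lambda=(u_c-n(K))/\Lambda$ and a Hessian of size $\mathcal O(1/\Lambda)$. The second-order Taylor remainder in $\cL f$ is therefore at most $C_\eta\delta^{2h}$, and for small $\delta$ it vanishes unless $W_K\ge\eta/2$. By \eqref{eq:perp},
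\[
\delta^{-h}\cL f(N)\le-\gamma\,\phi'(W_K)\frac{W_K}{Y_K}+C_\eta\delta\,(1+r_K+Q_K)\,\mathbb I[W_K\ge\eta/2].
\]
Taking expectations proves \eqref{eq:ssc}. Its right-hand side is $\mathcal O(\delta)$ by \eqref{eq:L1}, so
\[
P(W_K\ge2\eta)\le P(Y_K>M)+\frac M{2\eta}\,\mathcal O(\delta)\qquad\text{for every }M>0 .
\]
Since $\E Y_K$ is bounded, the last claim follows.
\end{proof}

By Lemma~\ref{lem:mom}, every sequence $\delta\to0$ has a subsequence along which $(\delta^{h(c)}N_c)_c$ converges in law. \emph{We now fix such a subsequence}, and make the convergence almost sure by Skorokhod's representation. Denote the limit of $(N_c)_{c\in K_0}$ by $\bar Z$ and that of $Y$ by $X$. By Lemma~\ref{lem:ssc}, $\delta^{h(c)}N_c\to v_cX_K$ for $c\in K$.

\begin{lemma}[\textbf{No Mass at Zero}]\label{lem:pos}
Almost surely, $X_K>0$ for every block $K$.
\end{lemma}
\begin{proof}
If $h(K)=1$, use \eqref{eq:bar1} with a function of $Y_K$ alone whose derivative is $\varepsilon\tanh(x/\varepsilon)$. With \eqref{eq:L1}, this gives $P(Y_K\le\varepsilon)\le C\varepsilon+\mathcal O_\varepsilon(\delta)$. Hence $P(X_K=0)=0$.

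If $h=h(K)\ge2$, choose $J$ with $\beta_{KJ}>0$ and a server $s\in S_K$ compatible with $J$. Then
\[
\ell_K\ge\mu_s\,\frac{\delta^{h-1}N(\cA_s\cap J)}{\delta^hN(\cA_s)} .
\]
By induction on height, the numerator has a positive limit. The denominator tends to $v(\cA_s\cap K)X_K$. So $\ell_K\to\infty$ on $\{X_K=0\}$, and this event is null by Fatou's lemma and \eqref{eq:L1}.
\end{proof}

It follows that $r_K$ and $\ell_K$ converge almost surely, to
\begin{equation}\label{eq:lims}
\bar r_K=\sum_I\beta_{IK}\frac{X_K}{X_I},\qquad
\bar\ell_K=\frac1{X_K}\times
\begin{cases}
\sum_J\beta_{KJ}X_J,&h(K)\ge2,\\[3pt]
\sum_{s\in S_K}\mu_s\,\bar Z(\cA_s\cap K_0)/v(\cA_s\cap K),&h(K)=1 .
\end{cases}
\end{equation}
These variables can be of size $1/\delta$ before the limit, so events of probability of order $\delta$ could still affect their expectations. The next result controls such events.

\begin{lemma}[\textbf{Uniform Integrability}]\label{lem:ui}
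Along the subsequence, the following variables are uniformly integrable:
\textup{(a)} $r_K$; \textup{(b)} $\ell_K\mathbb I[Y_K\ge\varepsilon]$, for each $\varepsilon>0$; \textup{(c)} $\ell_K$, if $h(K)\ge2$.
\end{lemma}
\begin{proof}
We use downward induction on height. Claim (a) follows from $r_K\le\sum_{I\to K}\ell_I$ and from (c) for the higher blocks.

By (a), and since $W_K\to0$ in probability, the right-hand side of \eqref{eq:ssc} is in fact $o(\delta)$. Put $\tau=\frac12\sqrt{\min v}$ and take $2\eta=\tau\varepsilon$ to obtain
\[
P(W_K>\tau Y_K,\ Y_K\ge\varepsilon)=o(\delta).
\]
As $\ell_K\le\alpha_K/\delta$, this event contributes $o(1)$ in $L^1$. On the event $\{W_K\le\tau Y_K,\ Y_K\ge\varepsilon\}$, we have $N_c\ge v_cN(K)/2>0$ for all $c\in K$, and so $\ell_K\le CQ_K/\varepsilon$. This proves (b).

For (c), apply \eqref{eq:bar2} with $\mathbb I_{[0,\varepsilon]}\le\phi\le\mathbb I_{[0,2\varepsilon]}$ on $\mathbb R_+$. This gives
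\[
\E[\ell_K;\,Y_K<\varepsilon]\le\E[\alpha_K+r_K;\,Y_K\le2\varepsilon]+\mathcal O_\varepsilon(\delta).
\]
By (a) and Lemma~\ref{lem:pos}, the right-hand side vanishes when $\delta\to0$ and then $\varepsilon\to0$. Together with (b), this proves (c).
\end{proof}

\subsection{Identifying the Limit and Putting It All Together}

We now determine the law of $(\bar Z,X)$, starting from the smallest queues.

\smallskip\noindent\textbf{\textit{Slack types.}}
Let $\cL_0$ be the generator of the slack system. Apply stationarity to $\chi((N_c)_{c\in K_0})\psi(Y)$, where $\chi$ has finite support and $\psi$ is bounded and Lipschitz. Each jump changes $\psi$ by $\mathcal O(\delta)$, and the servers outside $S_0$ serve $K_0$ at a rate of at most $\delta\sum_K\ell_K$. Hence $\E[\psi(X)\cL_0\chi(\bar Z)]=0$. The conditional law of $\bar Z$ given $X$ thus solves the stationary equations of the slack system. So $\bar Z$ has the law of $Z$ and is independent of $X$.

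\smallskip\noindent\textbf{\textit{Height one.}}
Let $f$ be admissible, with $\partial_Jf=0$ on $\{x_J=0\}$ for each $J$ of height one. Then $|\partial_Jf|\le C\varepsilon$ when $Y_J<\varepsilon$, so $\ell_J\partial_Jf(Y)$ is uniformly integrable by \eqref{eq:L1} and Lemma~\ref{lem:ui}(b). We may pass to the limit in \eqref{eq:bar1}. Using \eqref{eq:lims} and averaging over $\bar Z$, we get
\begin{equation}\label{eq:gen}
\sum_{h(J)=1}\alpha_J\,\E\Big[\partial_J^2f(X)+\Big(\frac{b_J}{X_J}-1-\kappa_J(X^+)X_J\Big)\partial_Jf(X)\Big]=0,
\end{equation}
where $X^+=(X_K)_{h(K)\ge2}$. Choose $f=\psi(x^+)\int_0^{x_J}\phi$, with $\psi$ smooth and compactly supported and $\phi\in C_c^\infty(0,\infty)$. Let $\nu$ be the conditional law of $X_J$ given $X^+$, and put $\pi=\pi_{b_J,\kappa_J(X^+)}$. Running over a countable dense family of $\phi$, we find that almost surely
\[
\int\frac{(\pi\phi)'}{\pi}\,d\nu=0\qquad\text{for all }\phi\in C_c^\infty(0,\infty).
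\]
Thus $\nu/\pi$ has zero distributional derivative on $(0,\infty)$. Since $\nu$ has no atom at zero,
\begin{equation}\label{eq:cond}
X_J\text{ has conditional density }\pi_{b_J,\kappa_J(X^+)}\text{ given }X^+ .
\end{equation}

\smallskip\noindent\textbf{\textit{Greater heights.}}
By Lemma~\ref{lem:ui}, the limit of \eqref{eq:bar2} is
\begin{equation}\label{eq:flow}
\E[\bar\ell_K\mid X_K]=\alpha_K+\E[\bar r_K\mid X_K],\qquad h(K)\ge2 .
\end{equation}
For all blocks, set $y_K=\E X_K\in(0,\infty)$ and $U_K=X_K/y_K$. For $h(K)\ge2$, \eqref{eq:lims} and \eqref{eq:flow} show that $\E[X_K\bar r_K]\le\E[X_K\bar\ell_K]<\infty$. Multiplying \eqref{eq:flow} by $1-U_K$, which has mean zero, therefore gives
\[
\E\big[(1-U_K)(\bar\ell_K-\bar r_K)\big]=0 .
\]
Sum this over $h(K)\ge2$ and group the terms by arrows. Using $\E(U_J-U_K)=0$, we obtain
\begin{equation}\label{eq:equality}
\sum_{h(K)>h(J)\ge2}\beta_{KJ}\frac{y_J}{y_K}\,\E\frac{(U_J-U_K)^2}{U_K}
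+\sum_{h(J)=1}\alpha_J\,\E\big[(\kappa_J(X^+)-\kappa_J(y))X_J\big]=0 .
\end{equation}
The terms of the first sum are nonnegative, and we claim the same for the second. Fix $J$ with $\kappa_J\not\equiv0$, and abbreviate $\kappa=\kappa_J(X^+)$ and $\kappa_0=\kappa_J(y)$. By \eqref{eq:cond},
\[
\E[(\kappa-\kappa_0)X_J]=\E\Big[\big(H_J(\kappa)-H_J(\kappa_0)\big)\Big(1-\frac{\kappa_0}{\kappa}\Big)\Big]+H_J(\kappa_0)\Big(1-\E\frac{\kappa_0}{\kappa}\Big).
\]
Since $H_J$ is strictly increasing, the first term is nonnegative, and it vanishes only if $\kappa=\kappa_0$ almost surely. Next, $\kappa_0/\kappa$ is the harmonic mean of the $U_K$ with weights proportional to $\beta_{KJ}/y_K$. By Jensen's inequality it is at most their arithmetic mean, whose expectation is one. So the second term is nonnegative, and it vanishes only if the $U_K$ with $\beta_{KJ}>0$ coincide almost surely.

All these terms must vanish by \eqref{eq:equality}. Hence $U_K=1$ at height two, and the first sum in \eqref{eq:equality} propagates this to every greater height. Thus $X_K=y_K$ almost surely when $h(K)\ge2$. Now \eqref{eq:cond} gives $y_J=g_J(\kappa_J(y))$ at height one, and the expectation of \eqref{eq:flow} is \eqref{eq:balance}. By Lemma~\ref{lem:outer}, $X^+$ is the unique solution of \eqref{eq:outer}, which in particular exists.

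\smallskip\noindent\textbf{\textit{Independence.}}
A random vector is \emph{associated} if any two bounded increasing functions of it have nonnegative covariance. We use three published facts.
\begin{itemize}
\item A monotone continuous-time chain on a finite partially ordered set, whose jumps all join comparable states, preserves association~\cite{harris}.
\item Association is preserved by increasing maps and by weak limits~\cite{epw}.
\item Associated, square-integrable, pairwise uncorrelated variables are mutually independent~\cite{newman}.
\end{itemize}
If $n\le n'$ and $n_c=n'_c$, then $p_c(n)\ge p_c(n')$. Our chain is therefore monotone, and it remains so if type-$c$ arrivals are rejected when $n_c=M$. Start the truncated chain empty, let $M\to\infty$, and then let time tend to infinity. The first two facts show that $N$, and hence $X$, is associated.

For $h(J)=1$, let $\pi_J=\pi_{b_J,\kappa_J(y)}$ and $\zeta_J(x)=e^{-x}-\E e^{-X_J}$. Define $f_J$ by $f_J(0)=0$ and
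\[
f_J'(x)=\frac1{\pi_J(x)}\int_0^x\zeta_J\pi_J=-\frac1{\pi_J(x)}\int_x^\infty\zeta_J\pi_J .
\]
Then $(\pi_Jf_J')'/\pi_J=\zeta_J$, and $f_J'>0$ on $(0,\infty)$. Rescaling the first integral to $[0,1]$ shows that $f'_J$ is smooth on $[0,\infty)$ and vanishes at zero. The second integral shows that $f_J'$ is bounded, since $\pi_J(x+t)/\pi_J(x)\le(1+t)^{b_J}e^{-t}$ for $x\ge1$.

For distinct blocks $I,J$ of height one, we apply \eqref{eq:gen} to $f_I(x_I)f_J(x_J)$. To justify this, first multiply each derivative $f'(x)$ by $\chi(x/R)$, where $\chi$ is smooth, compactly supported and equal to one near zero. The resulting product is admissible, and the integrand in \eqref{eq:gen} is bounded by $C(X_I+X_J)$ for all $R\ge1$. Letting $R\to\infty$ gives
\[
\alpha_I\operatorname{Cov}\big(\zeta_I(X_I),f_J(X_J)\big)+\alpha_J\operatorname{Cov}\big(f_I(X_I),\zeta_J(X_J)\big)=0 .
\]
By Hoeffding's covariance identity, the left-hand side equals
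\[
\iint\big[\alpha_I\zeta_I'(x)f_J'(z)+\alpha_Jf_I'(x)\zeta_J'(z)\big]\operatorname{Cov}\big(\mathbb I[X_I>x],\mathbb I[X_J>z]\big)\,dx\,dz .
\]
The bracket is strictly negative on $(0,\infty)^2$, and the covariance is nonnegative by association. The covariance thus vanishes almost everywhere, so $X_I$ and $X_J$ are uncorrelated. By the third fact, the variables of height one are mutually independent.

The limit is now the same for every subsequence, and Lemma~\ref{lem:mom} upgrades convergence in law to convergence of moments. We have proved our main result.

\begin{theorem}[\textbf{Heavy-Traffic Limit of Agnostic Processor Sharing}]\label{thm}
Under Assumption~\ref{as}, problem \eqref{eq:outer} has a unique solution $y$. As $\rho\uparrow1$, jointly over $c\in\cC$, in law and with all mixed moments,
\[
\boxed{\;
(1-\rho)^{h(c)}N_c\ \longrightarrow\
\begin{cases}
Z_c,&c\in K_0,\\
v_cX_J,&c\in J,\ h(J)=1,\\
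v_c\,y_K,&c\in K,\ h(K)\ge2,
\end{cases}\;}
\]
where $v$ solves \eqref{eq:inner} on each block, the vector $Z$ and the variables $X_J$ are mutually independent, and $X_J$ has density proportional to $x^{b_J}e^{-x-\kappa_J(y)x^2/2}$ on $(0,\infty)$.
\end{theorem}

If there are no arrows, all $\kappa_J$ vanish and the $X_J$ are independent gamma variables. Otherwise some block has height at least two. This gives the following criterion.

\begin{corollary}[\textbf{When the FCFS Scale Survives}]
The scaled backlog $(1-\rho)N(\cC)$ is bounded in probability as $\rho\uparrow1$ if and only if no server is compatible with two different blocks. In that case it converges to the gamma law with unit scale and shape $\sum_J(1+b_J)$.
\end{corollary}

\section{Analytical Evaluation}

We evaluate Theorem~\ref{thm} on a line of $m\ge2$ unit-speed servers and $m$ types, with $\cA_1=\{1\}$ and $\cA_s=\{s-1,s\}$ for $s\ge2$. Three different regimes already occur for $m=2$.

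First, let $\alpha=(2-a,a)$ with $0<a<1$. The only nonempty tight set is $\cC$, which is the case of complete resource pooling. The theorem gives $(1-\rho)N\to(1-a,a)X$, with $X$ a unit exponential variable. Under FCFS the limit is $(1-a/2,a/2)X$~\cite{cbl1}. The totals agree, but PS doubles the backlog of the less flexible type.

Second, let $\alpha=(a,1)$ with $0<a<1$. Type 1 is slack, with $\E Z_1=a/(1-a)$, and $(1-\rho)N_2$ converges to a gamma law with shape $1/(1-a)$. A queue that stays bounded thus multiplies the leading term of its neighbor's mean backlog by $1/(1-a)$.

Third, let $m$ be arbitrary and let all $\alpha_c$ equal one. The nonempty tight sets are $\{j,\dots,m\}$, the blocks are singletons, $h(j)=j$, $\beta_{j,j-1}=1$ and $b_1=0$. Equations \eqref{eq:balance} give $y_{j-1}/y_j=m-j+1$. With $\kappa=1/y_2$, integrating the derivative of $\pi_{0,\kappa}$ gives $\pi_{0,\kappa}(0^+)=1+\kappa y_1=m$. Hence
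\[
\E N_j\sim\frac{(m-j)!}{(m-2)!\,\kappa}\,(1-\rho)^{-j},\qquad\text{where}\quad\int_0^\infty e^{-x-\kappa x^2/2}\,dx=\frac1m .
\]
For $m=2$ we have $1/\kappa\approx0.37$. If each server $s$ were restricted to type $s$, the system would consist of $m$ separate M/M/1 queues, with total mean backlog $m\rho/(1-\rho)$. Letting the servers help their neighbors leaves the maximal load unchanged, yet raises the backlog to order $(1-\rho)^{-m}$. Under FCFS, the same graph keeps the scale $1/(1-\rho)$~\cite{cbl2}.

\section{Conclusion}

We determined the stationary heavy-traffic limit of redundancy systems with Poisson arrivals and independent exponential copies under processor sharing, on every compatibility graph. Uniform selection among available jobs induces two convex programs. One sets the proportions within each bottleneck, and the other sets the sizes of the bottlenecks that share servers with lower ones. Each such layer costs an additional factor $1/(1-\rho)$, so the heavy-traffic scale known for FCFS does not carry over to PS.

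Our analysis does not cover general or dependent copy sizes. It also leaves a design question. FCFS avoids the hierarchy of scales by using the ages of jobs, while PS uses no information at all. How little information about ages does a server need in order to keep every queue of order $1/(1-\rho)$?

\end{document}
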